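# Fixed-Point Value-Aware Model Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Value-Aware Model Learning (IterVAML) can succeed when every model in the class is wrong, provided that each value function is predicted well by some model. It does so by changing the model at every Bellman backup, so it does not deliver a model that a planner could use. This paper determines when one model is enough, and at what cost.

A convex class only needs to predict the optimal value functions of its own members, each with a possibly different model. A single model whose optimal policy is near-optimal then exists, and it can be learned at IterVAML's statistical rate with no value function space. For mixture models, convexity is exactly what is required: every compact nonconvex set of mixture weights admits instances on which all learners fail. The price of using one model is computational. Finding it is PPAD-complete, even on instances that IterVAML solves in one iteration.

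## 1 Introduction

Model-based reinforcement learning is usually organized in two stages: learn a transition model, then pass it to a planner. Value-Aware Model Learning (VAML) keeps this organization, and asks one model to predict all value functions in a space $\mathcal F$ [Farahmand et al., 2017]. IterVAML refits the model to each iterate of value iteration [Farahmand, 2018]. This changes the approximation error from the form $\inf_P\sup_V$ to the smaller $\sup_V\inf_P$, which does not presuppose that any one model is good.

The improvement leaves two questions. First, IterVAML gives up the two stages: it is tied to one planner, and none of its models is claimed to be adequate for planning. Can a single model have the same guarantee? Second, Farahmand [2018] suspects that the supremum over $\mathcal F$ is conservative. Which value functions must the class really predict?

To our knowledge, existing guarantees for learning one member of a model class are stated relative to a single accurate comparator, and so answer neither question (Appendix B). We answer both in terms of the *own-value error*, in which the supremum runs only over the optimal value functions of the models in the class.

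1. **Convexity is sufficient.** A convex class contains a model that is the best fit to its own optimal value function. Such a model can be learned from one dataset, and the own-value error controls the performance of its policy (Theorems 1 and 2). For mixtures of $N$ kernels on any state space, a sample size logarithmic in $N$ is enough (Theorem 3).
2. **Convexity is necessary.** For every compact nonconvex set of mixture weights, zero own-value error does not permit learning at any sample size (Theorem 4).
3. **The cost is that of a Nash equilibrium.** Finding the model is PPAD-complete, even if every value function is predicted exactly by some model (Theorem 5). If only the own-value error vanishes, then even finding a good policy by other means is hard, given oracle access to the models and the planner (Theorem 6).

For convex classes, changing the model between backups is therefore statistically unnecessary, but computationally essential.

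## 2 Background on VAML and Iterative VAML

Consider a discounted MDP with state space $\mathcal X$, at most $A$ actions per state, a known reward $r\in[0,R_{\max}]$, an unknown kernel $P^*$, and discount factor $\gamma\in(0,1)$. Write $z=(x,a)$, $H=1/(1-\gamma)$, $V_{\max}=HR_{\max}$, and $PV(z)=\int V(x')P(dx'|z)$. For an initial distribution $\rho$, let $\mathrm{Loss}(\pi)=\int(V^*-V^\pi)\,d\rho$.

Given a kernel $P$, the planner returns its optimal value functions $Q_P,V_P$ and a deterministic greedy policy $\pi_P$. With $d(P,P')=\sup_z\int|P(dx'|z)-P'(dx'|z)|$, the contraction property gives

$$\|V_P-V_{P'}\|_\infty\le\|Q_P-Q_{P'}\|_\infty\le\gamma H\|(P-P')V_P\|_\infty\le\tfrac12\gamma HV_{\max}\,d(P,P').\tag{1}$$

The data are pairs $(Z_i,X_i')_{i=1}^n$ with $Z_i\sim\nu$ and $X_i'\sim P^*(\cdot|Z_i)$. The population and empirical value-aware losses are

$$L(P;V)=\|(P-P^*)V\|_{2,\nu}^2,\qquad \hat L(P;V)=\frac1n\sum_{i=1}^n\big(PV(Z_i)-V(X_i')\big)^2 .$$

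For a model class $\mathcal M$, let $e(V)=\inf_{P\in\mathcal M}L(P;V)^{1/2}$.

IterVAML starts from $Q_0=r$. At iteration $k$, it fits $P_k$ to $V_{k-1}=\max_aQ_{k-1}$ and sets $Q_k\approx r+\gamma P_kV_{k-1}$. Its guarantee involves $\sup_{V\in\mathcal F}e(V)$, where $\mathcal F$ contains the iterates, together with the error of each approximate backup. We use instead the **own-value error**

$$\varepsilon_{\rm own}=\sup_{P\in\mathcal M}e(V_P)=\sup_{P\in\mathcal M}\ \inf_{P'\in\mathcal M}\|(P'-P^*)V_P\|_{2,\nu}.\tag{2}$$

Suppose that $\mathcal F$ is closed under the Bellman optimality operators of the models, so that exact backups stay in $\mathcal F$. Then each $V_P$ is a uniform limit of members of $\mathcal F$, and hence

$$\varepsilon_{\rm own}\le\sup_{V\in\mathcal F}e(V)\le\inf_{P\in\mathcal M}\sup_{V\in\mathcal F}L(P;V)^{1/2}.$$

The kernels $P$ and $P'$ in (2) may differ. Thus $\varepsilon_{\rm own}=0$ does not assert that any model predicts its own value function, or $V^*$.

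## 3 Fixed-Point Value-Aware Model Learning

Define the *gap* of a model as the improvement available from refitting to its own optimal value function:

$$\hat G(P)=\hat L(P;V_P)-\min_{P'\in\mathcal M}\hat L(P';V_P).$$

The subtraction cancels the conditional variance of $V_P(X')$, which would otherwise favour models with flat value functions. This device is due to Antos et al. [2008]. We call $P$ a *fixed-point model* if $\hat G(P)=0$.

**Algorithm 1** Fixed-Point VAML

> // $\mathcal M$: space of transition kernels
>
> Collect one dataset $(Z_i,X_i')_{i=1}^n$.
>
> $\hat P\leftarrow\operatorname{argmin}_{P\in\mathcal M}\hat G(P)$, calling the planner for $V_P$.
>
> **return** $\hat P$ and $\pi_{\hat P}$.

**Proposition 1.** *Let $\mathcal M$ be convex, and compact with respect to $d$. For every dataset, $\min_P\hat G(P)=0$. Moreover, some $P^\circ\in\mathcal M$ satisfies $L(P^\circ;V_{P^\circ})^{1/2}=e(V_{P^\circ})\le\varepsilon_{\rm own}$.*

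*Proof.* By (1), $\hat L(P';V_P)$ is jointly continuous in $(P,P')$. It is also convex in $P'$. Hence $P\mapsto\operatorname{argmin}_{P'}\hat L(P';V_P)$ has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a normed space has a fixed point [Glicksberg, 1952]. The same argument applies to $L$. ∎

The next example shows that small own-value error is not enough for IterVAML.

All our constructions use the following conventions. A state $\top$ has reward 1 and moves to an absorbing state $\bot$, in the environment and in every model. All other rewards are zero. An action *pays $p$* if it moves to $\top$ with probability $p$ and to $\bot$ otherwise, so its action-value is $\gamma p$. *Auxiliary* states have $\nu$-measure zero and are reached only under the models.

**Example 1.** Let $\mathcal M=\{P_\theta:\theta\in[0,1]\}$, and let $\nu$ be uniform on the state-action pairs at $x_0,s,\top,\bot$. The states $y,\bar y,u$ are auxiliary.

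| Pair | Environment | Model $P_\theta$ |
|---|---|---|
| $(x_0,1)$ | pays $\gamma^2/2$ | moves to $u$ |
| $(x_0,2)$ | pays $3\gamma^2/4$ | pays $3\gamma^2/4$ |
| $s$ | pays $\gamma/2$ | moves to $y$ with probability $\frac12$, else pays $\gamma\theta$ |
| $y$; $\bar y$ | | pays $\theta$; pays $1-\theta$ |
| $(u,1)$ | | moves to $y$ with probability $\frac12$, else pays $\gamma(1-\theta)$ |
| $(u,2)$ | | moves to $\bar y$ with probability $\frac12$, else pays $\gamma\theta$ |

Every model has $V_{P_\theta}(u)=\gamma^2/2$ and chooses the optimal action 2 at $x_0$. The model $P_{1-\theta}$ predicts $V_{P_\theta}$ exactly, so $\varepsilon_{\rm own}=0$.

With infinite data and exact backups, IterVAML selects $\theta_k=1-V_{k-1}(y)/\gamma$. This sequence is $1,0,1,0,\dots$. For $k\ge2$ we get $V_k(u)=\gamma^2\max(\theta_k,1-\theta_k)=\gamma^2$. From the third iteration on, IterVAML chooses action 1 at $x_0$, and is worse than every model in its class.

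## 4 Theoretical Analysis of Fixed-Point VAML

We first bound the model error (Section 4.1) and convert it into a bound on the policy (Section 4.2). Section 4.3 treats large mixtures. Sections 4.4 and 4.5 give the statistical and computational lower bounds.

### 4.1 Error Analysis for a Convex Model Space

**Assumption A1 (Samples)** The pairs $(Z_i,X_i')$ are independent and identically distributed.

**Assumption A2 (Model Space)** The class $\mathcal M$ is convex and compact with respect to $d$. There are $D\ge1$ and $\alpha\in(0,1)$ such that its covering numbers satisfy $\log\mathcal N(u,\mathcal M,d)\le Du^{-2\alpha}$ for $0<u\le1$.

Farahmand [2018] makes the same convexity and compactness assumptions, but measures entropy in an empirical norm. We use the stronger metric $d$ because $V_P$ depends on $P$ away from the data. We need neither a value function space nor fresh data for each backup.

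For a universal constant $c$, put

$$\Delta_n=c\left[\left(\frac{DH^{2\alpha}}{(1-\alpha)^2n}\right)^{\frac1{1+\alpha}}+\frac{\log(1/\delta)}n\right].$$

**Theorem 1.** *Under Assumptions A1 and A2, with probability at least $1-\delta$, every $P\in\mathcal M$ satisfies*

$$\|(P-P^*)V_P\|_{2,\nu}^2\le e(V_P)^2+2\hat G(P)+V_{\max}^2\Delta_n .$$

*Proof.* Rescale so that $V_{\max}=1$. For each $P$, choose a minimizer $\tilde P\in\mathcal M$ of $L(\cdot\,;V_P)$, and define

$$f_P(z,x')=\big(PV_P(z)-V_P(x')\big)^2-\big(\tilde PV_P(z)-V_P(x')\big)^2 .$$

Then $|f_P|\le1$ and $\mathbb Ef_P=L(P;V_P)-e(V_P)^2$. The empirical mean satisfies $\mathbb E_nf_P\le\hat G(P)$.

The function $\tilde PV_P$ is the projection of $P^*V_P$ onto the convex set $\{P'V_P:P'\in\mathcal M\}\subset L_2(\nu)$. Therefore $\|(P-\tilde P)V_P\|_{2,\nu}^2\le\mathbb Ef_P$. Since $|f_P|\le2|(P-\tilde P)V_P|$, we obtain $\mathbb Ef_P^2\le4\,\mathbb Ef_P$.

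It remains to bound the entropy. If $P$ and $P'$ each move by at most $u$ in $d$, then (1) shows that $P'V_P(z)-V_P(x')$ moves by at most $u/2+\gamma Hu\le Hu$. Its square moves by at most $2Hu$. Covering $P$ and $\tilde P$ separately at scale $u/(4H)$ thus gives a supremum-norm $u$-cover of $\{f_P\}$. The logarithm of its size is at most $32DH^{2\alpha}u^{-2\alpha}$. Lemma 4 in Appendix A completes the proof. ∎

The leading constant one and the exponent $1/(1+\alpha)$ agree with the bound of Farahmand [2018] for a *fixed* value function. Here the value function is determined by the learned model.

For mixtures of $N$ kernels, $\log\mathcal N(u,\mathcal M,d)\le N\log(3/u)$. Taking $\alpha=1/(2\log(3nH))$ and $D=3N\log(3nH)$ gives $\Delta_n=O\big((N\log(3nH)+\log(1/\delta))/n\big)$.

### 4.2 Error Propagation

**Definition 1** (Concentrability). Let $\mu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(X_t,A_t)$, where $X_0\sim\rho$ and $\pi$ is run in the true environment. Define $C=\sup_\pi\|d\mu^\pi/d\nu\|_{2,\nu}$ over deterministic stationary policies, with $C=\infty$ if a density does not exist.

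The data need not cover the states that the models visit. The next lemma is a case of the telescoping bound of Xie and Jiang [2020].

**Lemma 1.** *For every kernel $P$, $\ \mathrm{Loss}(\pi_P)\le2\gamma HC\,\|(P-P^*)V_P\|_{2,\nu}$.*

*Proof.* Let $b=\gamma(P^*-P)V_P=r+\gamma P^*V_P-Q_P$. For any policy $\pi$, telescoping gives

$$\int(V^\pi-V_P)\,d\rho=H\int\big(b(x,a)+Q_P(x,a)-V_P(x)\big)\,d\mu^\pi .$$

The integrand is at most $b$, with equality under $\pi_P$. For an optimal policy $\pi^*$, it follows that $\mathrm{Loss}(\pi_P)\le H\int b\,d(\mu^{\pi^*}-\mu^{\pi_P})$. Apply the Cauchy–Schwarz inequality to each integral. ∎

**Theorem 2.** *Under Assumptions A1 and A2, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\mathrm{Loss}(\pi_{\hat P})\le\frac{2\gamma C}{1-\gamma}\Big(\varepsilon_{\rm own}+V_{\max}\sqrt{\Delta_n}\Big).$$

*Proof.* Proposition 1 gives $\hat G(\hat P)=0$, and $e(V_{\hat P})\le\varepsilon_{\rm own}$. Combine Theorem 1 and Lemma 1. ∎

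Let $\bar c(k)$ be the $k$-step concentrability coefficients of Farahmand [2018]. IterVAML's errors are multiplied by $\sum_{k\ge1}k\gamma^{k-1}\bar c(k)$. For the corresponding initial distribution, our factor $HC$ is at most $\sum_{k\ge1}\gamma^{k-1}\bar c(k)$. This is never larger, and it is smaller by a factor of order $H$ when the $\bar c(k)$ are comparable.

### 4.3 Mixtures of Many Kernels

Let $P_1,\dots,P_N$ be arbitrary kernels, $N\ge2$. For $\theta$ in the probability simplex $\Sigma_N$, write $P_\theta=\sum_i\theta_iP_i$ and $V_\theta=V_{P_\theta}$. Let $\mathcal M=\{P_\theta:\theta\in\Sigma_N\}$, and let $\mathcal M_k$ consist of the averages of $k$ of the $P_i$, with repetition allowed.

The entropy of $\mathcal M$ can be linear in $N$, and $\mathcal M_k$ need not approximate it in $d$. Nevertheless, a planner cannot exploit the difference.

**Lemma 2.** *Let $P=P_\theta$ and $S=\frac1k\sum_{j=1}^kP_{I_j}$, where the $I_j$ are drawn independently from $\theta$. For every $x$ and $z$, both $V_S(x)-V_P(x)$ and $SV_S(z)-PV_P(z)$ have root mean square at most*

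$$\xi_k=4H^2V_{\max}\sqrt{\log(2A)/k}.$$

*Proof.* Take $V_{\max}=1$. By (1), changing one index changes $Q_S$ and $V_S$ uniformly by at most $\gamma H/k$. It changes $SV_S$ by at most $(1+\gamma H)/k=H/k$. By the bounded differences inequality, $Q_S(z)$, $V_S(x)$ and $SV_S(z)$ are sub-Gaussian about their means with variance proxy $\sigma^2=H^2/(4k)$.

Let $\bar V=\mathbb EV_S$, and let $S^j$ be $S$ with $I_j$ resampled. Since $V_{S^j}$ is independent of $I_j$, we have $\mathbb E[P_{I_j}V_{S^j}]=P\bar V$. Averaging over $j$ gives

$$\|\mathbb E[SV_S]-P\bar V\|_\infty\le H/k.$$

The sub-Gaussian maximal inequality gives $0\le\bar V(x)-\max_a\mathbb EQ_S(x,a)\le\sigma\sqrt{2\log A}$. Because $\mathbb EQ_S=r+\gamma\mathbb E[SV_S]$, the function $\bar V$ satisfies the Bellman optimality equation of $P$ up to $H/k+\sigma\sqrt{2\log A}$. Hence

$$\|\bar V-V_P\|_\infty\le H^2/k+H\sigma\sqrt{2\log A}.$$

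Adding $H/k+\sigma$ bounds both root mean squares, and the total is at most $\xi_k$. ∎

**Theorem 3.** *Suppose that Assumption A1 holds. Let $0<\varepsilon<1$, $k=\lceil1600H^4\log(2A)/\varepsilon^2\rceil$, and $n\ge200\varepsilon^{-2}\log(2N^{2k}/\delta)$. Run Algorithm 1 with $\mathcal M_k$ in both minimizations. With probability at least $1-\delta$,*

$$\mathrm{Loss}(\pi_{\hat P})\le2\gamma HC\,(3\varepsilon_{\rm own}+\varepsilon V_{\max}),$$

*where $\varepsilon_{\rm own}$ is the own-value error of $\mathcal M$.*

*Proof.* Take $V_{\max}=1$ and set $b=\varepsilon_{\rm own}+2\xi_k$. Apply Lemma 2 to the model $P^\circ$ of Proposition 1. Jensen's and Minkowski's inequalities give

$$\mathbb E\big\|(S-P^*)V_S-(P^\circ-P^*)V_{P^\circ}\big\|_{2,\nu}^2\le(2\xi_k)^2.$$

Thus some $S^\circ\in\mathcal M_k$ has $L(S^\circ;V_{S^\circ})\le b^2$.

Next, fix $S\in\mathcal M_k$ and draw $k$ kernels from the best mixture for $V_S$. Their average $S'$ has $\mathbb EL(S';V_S)\le\varepsilon_{\rm own}^2+1/(4k)\le b^2$. So some $S'\in\mathcal M_k$ has $L(S';V_S)\le b^2$.

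For $S,S'\in\mathcal M_k$, the difference $\hat L(S';V_S)-\hat L(P^*;V_S)$ is an average of independent terms in $[-1,1]$. They have mean $L=L(S';V_S)$ and second moment at most $4L$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every such difference lies in $[L/2-\tau,\ 3L/2+\tau]$, where $\tau=6\log(2N^{2k}/\delta)/n$. On this event,

$$\tfrac12L(\hat P;V_{\hat P})-\tfrac32b^2-2\tau\le\hat G(\hat P)\le\hat G(S^\circ)\le\tfrac32b^2+2\tau .$$

Therefore $L(\hat P;V_{\hat P})^{1/2}\le\sqrt6\,b+\sqrt{8\tau}\le3\varepsilon_{\rm own}+\varepsilon$. Apply Lemma 1. ∎

The sample size is logarithmic in $N$, whereas estimating a mixture of $N$ point masses in total variation takes $\Omega(N)$ samples. The algorithm calls the planner at most $N^k$ times, which is polynomial in $N$ for fixed $\gamma$, $A$ and $\varepsilon$.

### 4.4 Necessity of Convexity

We use an environment with a hidden partition, a device found in the lower bounds of Foster et al. [2022] and Jia et al. [2024].

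**The test environment.** Fix $\eta\in(0,2]$ and an integer $W$. There are $2W$ *middle states*, split into hidden halves $I_1,I_2$ of size $W$, and there is a hidden index $j\in\{1,2\}$.

- At the initial state $x_0$, action $a\in\{1,2\}$ moves to a uniformly random state of $I_a$.
- A middle state has one action. It moves to $s_+$ if the state lies in $I_j$, and to $s_-$ otherwise.
- At $s_+$ and $s_-$, action 1 pays $\gamma/2$. Action 2 pays $\gamma(\frac12+\frac\eta4)$ at $s_+$ and $\gamma/2$ at $s_-$.

Let $\nu$ put mass $1/6$ on each of $x_0,s_+,s_-,\top,\bot$ and on the middle layer, uniformly over states and actions. All density ratios are at most 12, so $C\le4$. Choosing $a\ne j$ at $x_0$ loses at least $\gamma^4\eta/4$.

**Lemma 3.** *Let $n\le W$ and let the partition be uniformly random. For either $j$, the law of the dataset is within $n^2/(2W)$ in total variation of the following reference law. Transitions out of the middle layer go to $s_\pm$ by fair coins, and the middle states appearing in the dataset are distinct and uniformly random. Everything else is as in the environment.*

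*Proof.* Each transition mentions at most one middle state. First draw everything except the identities of these states, along with the half containing each. Then draw the identities from those halves. Drawing them without replacement changes the law by at most $\binom n2/W$. After this change, the random partition makes them a uniform sequence of distinct states, independent of the rest. ∎

In the models below, action 2 at $s_\pm$ agrees with the environment. Under $P_\theta$, action 1 moves to an auxiliary state $y_i$ with probability $\theta_i$. We shall arrange that

$$V_\theta(y_i)=\gamma\big(\tfrac12+\tfrac14h(\theta,\mathbf e_i)\big),\tag{3}$$

where $\mathbf e_i$ is a vertex of $\Sigma_N$, $h$ is affine in its second argument, and $h(\theta,\theta)\ge0$. It follows that

$$(P_{\theta'}-P^*)V_\theta(s_\pm,1)=\tfrac\gamma4h(\theta,\theta'),\qquad V_\theta(s_-)=q_\theta,\qquad V_\theta(s_+)=\max(q_\theta,q^+),\tag{4}$$

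with $q_\theta=\gamma^2(\frac12+\frac14h(\theta,\theta))$ and $q^+=\gamma^2(\frac12+\frac\eta4)$.

**Theorem 4.** *Let $\Theta\subset\Sigma_N$ be compact and not convex, and let $\gamma\in(0,1)$. There is $c_0>0$ with the following property. For every $n$, there are finite state and action spaces, $r$, $\rho$, $\nu$, and kernels $P_1,\dots,P_N$ such that every learner has expected loss at least $c_0$ in some environment with $C\le4$ and $\varepsilon_{\rm own}=0$ for $\mathcal M=\{P_\theta:\theta\in\Theta\}$. The learner may output any policy.*

*Proof.* A closed midpoint-convex set is convex. Hence there are $\theta^1,\theta^2\in\Theta$ whose midpoint $\bar\theta$ is not in $\Theta$. Let $\eta=\min_{\theta\in\Theta}\|\theta-\bar\theta\|_2^2>0$, and take the test environment with $W=2n^2$. Define

$$h(\theta,\theta')=\max_{a\in\{1,2\}}\langle\theta-\bar\theta,\ \theta'-\theta^a\rangle .$$

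The maximizing index does not depend on $\theta'$. Thus $h(\theta,\cdot)$ is affine and vanishes at $\theta^1$ or $\theta^2$. Bounding the maximum below by the average gives $h(\theta,\theta)\ge\eta$ on $\Theta$.

Under $P_\theta$, let action $a$ at $y_i$ pay $\frac12+\frac14\langle\theta-\bar\theta,\mathbf e_i-\theta^a\rangle$. This lies in $[0,1]$ and is affine in $\theta\in\Sigma_N$, so it defines the base kernels at $y_i$ and gives (3). Let all models send $x_0$ to one fixed middle state, and every middle state to $s_-$.

For $\theta\in\Theta$, (4) gives $V_\theta(s_+)=V_\theta(s_-)$. Also, $V_\theta$ is constant on the middle layer. Every model therefore predicts $V_\theta$ exactly at $x_0$ and at the middle states. At $(s_\pm,1)$, one of $P_{\theta^1}$ and $P_{\theta^2}$ is exact. Hence $\varepsilon_{\rm own}=0$ for every partition and both values of $j$.

The models do not depend on the hidden quantities. By Lemma 3, the data laws for $j=1$ and $j=2$ are within $1/2$ in total variation. For uniformly random $j$, every learner thus takes the wrong action with probability at least $1/4$. We may take $c_0=\gamma^4\eta/16$. ∎

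Theorems 2 and 4 give a characterization. Fix a compact $\Theta\subset\Sigma_N$, a discount factor, and $R_{\max}=1$. The expected loss can be made to vanish as $n\to\infty$, uniformly over instances with $\varepsilon_{\rm own}=0$ and $C\le4$, **if and only if $\Theta$ is convex**.

### 4.5 Computational Complexity

We first remove all statistical difficulty. The input is a finite MDP, including $P^*$ and $\nu$, together with kernels $P_1,\dots,P_N$, all given by rational tables. The class is $\mathcal M=\{P_\theta:\theta\in\Sigma_N\}$.

**Theorem 5.** *Given a rational $\varepsilon>0$, finding $\theta$ with $L(P_\theta;V_\theta)\le e(V_\theta)^2+\varepsilon$ is PPAD-complete. Finding any $\theta$ with $\mathrm{Loss}(\pi_{P_\theta})\le10^{-4}N^{-3}$ is PPAD-hard, even if $\gamma=\frac12$, $A=2$, $C\le3$, and $e(V)=0$ for every function $V$.*

We reduce from Pure-Circuit, which is PPAD-complete [Deligkas et al., 2022]. An instance has $m$ nodes, each the output of exactly one gate. The task is to assign each node a value in $\{0,1,*\}$ subject to two kinds of constraint.

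- A NOR gate has output 1 if both inputs are 0, and output 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

*Proof.* **Membership.** Let $g(\theta)$ be the gradient of $\theta'\mapsto L(P_{\theta'};V_\theta)$ at $\theta'=\theta$. Let $\Phi(\theta)$ be the Euclidean projection of $\theta-g(\theta)$ onto $\Sigma_N$. This map is computable in polynomial time, with $V_\theta$ obtained by linear programming. By (1), it has a Lipschitz constant of polynomial bit length. For such maps, finding a point with $\|\Phi(\theta)-\theta\|_2\le\zeta$ is in PPAD [Etessami and Yannakakis, 2010].

At such a point, the projection inequality gives $\langle g(\theta),\theta-\theta'\rangle\le\zeta(\|g(\theta)\|_2+\sqrt2)$ for all $\theta'\in\Sigma_N$. By convexity, this bounds $L(P_\theta;V_\theta)-e(V_\theta)^2$. Since $\|g\|_2\le2\sqrt N\,V_{\max}^2$, a value of $\zeta$ with polynomial bit length suffices.

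**Construction.** Give each node $v$ three nonnegative parameters $t_v,\ell_v^+,\ell_v^-$, with the sum of all $3m$ parameters at most $2m$. This set is a simplex with $N=3m+1$ vertices, and our kernels will be affine on it.

Associate an affine signal $c_v$ with each node.

- For a NOR gate with inputs $u,u'$ and output $v$, let $c_v=2-4(t_u+t_{u'})$.
- For a PURIFY gate with input $u$ and outputs $v,v'$, let $c_v=8t_u-2$ and $c_{v'}=8t_u-6$.

Then $|c_v|\le16m$. Decode $t_v\le\frac18$ as 0, $t_v\ge\frac78$ as 1, and anything else as $*$. All gates are satisfied provided that, for every $v$,

$$c_v\ge1\ \Rightarrow\ t_v\ge\tfrac78,\qquad c_v\le-1\ \Rightarrow\ t_v\le\tfrac18 .\tag{5}$$

The conditions involving inputs in $\{0,1\}$ follow by substitution. For PURIFY, every input has $t_u\ge\frac38$ or $t_u\le\frac58$, and these force $v$ to be 1 and $v'$ to be 0, respectively.

Put $\kappa=1/(32m)$, $\lambda=1/(16m)$ and $\beta=\gamma\kappa\lambda$. For each $v$, create states $x_v^+,x_v^-$ and an auxiliary state $y_v$, which pays $\frac12+\kappa c_v$ under the models. At $x_v^\pm$, action 2 pays $\frac12\pm\frac\beta8$ in the environment and in all models. Action 1 pays $\frac12$ in the environment. Under the models, action 1 moves to $y_v$ with probability $\lambda\ell_v^\pm$, to $\top$ with probability $p_v^\pm$, and otherwise to $\bot$, where

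$$p_v^+=\tfrac12+\beta(1-t_v-\ell_v^+)-\tfrac12\gamma\lambda\ell_v^+,\qquad p_v^-=\tfrac12-\beta(t_v-\ell_v^-)-\tfrac12\gamma\lambda\ell_v^- .$$

These are valid distributions, since $\lambda\ell_v^\pm\le\frac18$ and $p_v^\pm\in[0.46,0.51]$. Let $\rho$ be uniform on the states $x_v^\pm$. Let $\nu$ be the equal mixture of $\rho$, $\top$ and $\bot$, with uniform actions. Then $C\le\sqrt6$.

**Every $V$ is predicted exactly.** If $V(\top)=V(\bot)$, set all parameters to zero. Otherwise, an affine change of $V$ lets us assume $V(\bot)=0$ and $V(\top)=1$. Write $V(y_v)=\gamma(\frac12+\kappa w_v)$ with $w_v\in\mathbb R$. The only possibly nonzero prediction errors on the support of $\nu$ are

$$\beta\big[1-t_v-\ell_v^+(1-w_v)\big]\ \text{ at }(x_v^+,1),\qquad-\beta\big[t_v-\ell_v^-(1+w_v)\big]\ \text{ at }(x_v^-,1).\tag{6}$$

If $w_v\ge0$, take $(t_v,\ell_v^+,\ell_v^-)=(1,\,0,\,1/(1+w_v))$. If $w_v<0$, take $(0,\,1/(1-w_v),\,0)$. Both errors vanish, and the parameters sum to at most $2m$. Hence $e(V)=0$.

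**A good model solves the circuit.** One wrong action at a state $x_v^\pm$ costs $\gamma\beta/(16m)=2^{-15}m^{-3}>10^{-4}N^{-3}$. A model with the required loss therefore chooses action 2 at every $x_v^+$ and action 1 at every $x_v^-$. For its own value function, $w_v=c_v$, and these choices force both brackets in (6) to be at most $\frac18$. Since $\ell_v^\pm\ge0$, this implies (5).

This proves the second claim. By Lemma 1, it also gives hardness of the first problem with inverse-polynomial $\varepsilon$. ∎

On these instances, one convex fit and one backup of IterVAML give an optimal policy. A model in the class with an optimal policy also exists. Yet no loss function or optimizer finds one in polynomial time, unless all of PPAD can be solved in polynomial time.

When only $\varepsilon_{\rm own}$ vanishes, even the freedom to output an arbitrary policy does not remove the difficulty. Let states be named by bit strings. An *oracle learner* receives samples and knows $r$, $\rho$ and $\nu$. It may ask for any row $P_i(\cdot|z)$, and for the planner's value $Q_{P_\theta}(z)$ at any rational $\theta\in\Sigma_N$.

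**Theorem 6.** *Suppose that an oracle learner runs in time polynomial in $N$, $A$, $H$, $1/\varepsilon$ and the length of a state name, and has expected loss at most $\varepsilon$ whenever $R_{\max}=1$, $\varepsilon_{\rm own}=0$ and $C\le4$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

*Proof.* For $B\in[0,1]^{N\times N}$, let

$$h(\theta,\theta')=\max_i(B\theta)_i-\theta'^{\top}B\theta .$$

A point with $h(\theta,\theta)\le2\eta$ is an approximate symmetric Nash equilibrium. For a suitable inverse polynomial $\eta=\eta(N)\le1$, finding one is PPAD-hard, by Chen et al. [2009] and the standard symmetrization of bimatrix games. Call a string *valid* if it encodes $\omega\in\Sigma_N$ with $h(\omega,\omega)\le\eta$. Rounding an exact symmetric equilibrium shows that valid strings of some fixed length $T=O(N\log N)$ exist.

Take the test environment with $W=2^N$ and $\gamma=1-\eta/(4T)$. Then

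$$\gamma^{-T}\big(\tfrac12+\tfrac\eta4\big)\le\tfrac12+\tfrac\eta2 .\tag{7}$$

Under $P_\theta$, let action $a\in\{1,\dots,N\}$ at $y_i$ pay $\frac12+\frac14((B\theta)_a-(B\theta)_i)$. This gives (3) and (4).

A *lock* with sign $+$ or $-$ is a binary tree of auxiliary states of depth $T$.

- Every node has a copy of the models' action 1 at $s_\pm$, whose action-value is $q_\theta$.
- An internal node has two further actions, leading to its children.
- A leaf has one further action. It pays $\gamma^{-T-1}q^+$ if the sign is $+$ and the leaf's string is valid, and pays 0 otherwise. By (7), this is a probability.

By (4), the root of a lock with sign $\pm$ has value $V_\theta(s_\pm)$.

Under the models, each middle state moves to its own lock, whose sign is that of its true successor. Action $a$ at $x_0$ moves to an auxiliary state, which then moves to its own lock, with sign $+$ exactly when $a=j$. Every model now predicts every $V_\theta$ exactly at $x_0$ and at the middle states. At $(s_\pm,1)$, any best response $\theta'$ to $\theta$ is exact. Hence $\varepsilon_{\rm own}=0$.

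Call a query *winning* if it names a valid leaf, or a $\theta$ with $h(\theta,\theta)\le2\eta$. If $h(\theta,\theta)>2\eta$, then (7) shows that every node of every lock has value $q_\theta$. The answers to non-winning queries are therefore computable from $B$ in polynomial time, and do not depend on the partition or on $j$.

Given $B$, run the learner with $\varepsilon=\gamma^4\eta/16$ on data from the reference law of Lemma 3. Stop at the first winning query, which solves the game. Let $p$ be the probability that this happens.

In a true instance with a uniformly random partition and index $j$, the learner chooses action $j$ with probability at least $3/4$. By Lemma 3 and the preceding paragraph, this probability is also at most $\frac12+p+n^2/(2W)$. Since $n$ is polynomial in $N$, we get $p\ge\frac15$ for large $N$. ∎

By Theorem 2, the same instances can be learned from polynomially many samples.

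## 5 Conclusion

A convex model class contains a good model whenever it can predict its members' optimal value functions one at a time. That model can be learned at the rate of a single value-aware regression (Theorems 1 and 2), and with logarithmic dependence on the size of a mixture (Theorem 3). The guarantee fails for every compact nonconvex set of mixture weights (Theorem 4), and attaining it is as hard as computing an equilibrium (Theorems 5 and 6).

Our upper bounds assume an exact planner and coverage of all policies. Our lower bounds use states that the models reach and the environment does not. We have not identified natural conditions under which fixed-point models can be computed efficiently.

## A Background Results

We use two results on empirical processes. Throughout, $\mathcal G$ is a class of functions with values in $[-1,1]$, and $c$ denotes universal constants. Let $\mathcal R(s)$ be the Rademacher average of $\{f\in\mathcal G:\mathbb Ef^2\le s\}$ on $n$ independent samples.

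**Bartlett et al. [2005, Theorem 3.3].** Suppose that $\mathbb Ef^2\le4\mathbb Ef$ on $\mathcal G$. Let $\psi$ be nonnegative and nondecreasing, with $\psi(s)/\sqrt s$ nonincreasing, and let $s^*>0$ be its fixed point. If $4\mathcal R(s)\le\psi(s)$ for $s\ge s^*$, then with probability at least $1-\delta$, all $f\in\mathcal G$ satisfy $\mathbb Ef\le2\mathbb E_nf+c(s^*+\log(1/\delta)/n)$.

**Van der Vaart and Wellner [1996, Lemma 3.4.2].** Suppose that $\mathbb Ef^2<\sigma^2$ on $\mathcal G$. Let $J=\int_0^\sigma\sqrt{1+\log\mathcal N_{[\,]}(u)}\,du$, where $\mathcal N_{[\,]}$ is the $L_2$ bracketing number. Then $\mathbb E\sup_f|\mathbb E_nf-\mathbb Ef|\le c\,(J/\sqrt n+J^2/(\sigma^2n))$.

**Lemma 4.** *Suppose that $\mathbb Ef^2\le4\mathbb Ef$ on $\mathcal G$, and that the supremum-norm entropy of $\mathcal G$ is at most $D'u^{-2\alpha}$ for $u\le1$, where $D'\ge1$. Let $a^2=D'/(1-\alpha)^2$. With probability at least $1-\delta$, every $f\in\mathcal G$ satisfies*

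$$\mathbb Ef\le2\mathbb E_nf+c\big[(a^2/n)^{1/(1+\alpha)}+\log(1/\delta)/n\big].$$

*Proof.* A supremum-norm $u$-cover gives brackets of width $2u$, also after multiplication by a Rademacher sign. For $s\le1$, the second result with $\sigma^2=2s$ gives

$$\mathcal R(s)\le c\big(a\,s^{(1-\alpha)/2}n^{-1/2}+a^2s^{-\alpha}n^{-1}\big).$$

The first term dominates for $s\ge s_0=(a^2/n)^{1/(1+\alpha)}$. Take $\psi(s)=c'a\,s^{(1-\alpha)/2}n^{-1/2}$ with a large universal $c'\ge1$. Its fixed point satisfies $s_0\le s^*\le c'^2s_0$. If $s^*>1$, the claim is trivial. Otherwise the first result applies, because $\mathcal R(s)=\mathcal R(1)$ for $s\ge1$. ∎

## B Brief Comparison with Earlier Work

**Single-model guarantees.** VAML [Farahmand et al., 2017], value equivalence [Grimm et al., 2020], value-targeted regression [Ayoub et al., 2020], minimax model learning [Voloshin et al., 2021], value moment matching [Vemula et al., 2023] and policy-aware simulator learning [Dann et al., 2026] measure a class by how well one of its members fits a whole family of tests. In (2), the member may change with the test.

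**The objective.** The gap $\hat G$ is the modified Bellman residual of Antos et al. [2008], applied to $\{Q_P\}$ with the helper class $\{r+\gamma P'V_P\}$. Liu et al. [2025] use this construction to select a model for policy evaluation, assuming that the true model is a candidate. The analysis of Chen and Jiang [2019] has a realizability error in addition to the error of the helper class. Our contribution is that convexity makes the realizability assumption unnecessary, and that no weaker condition on the set of mixture weights does so. Realizability alone is insufficient under concentrability [Foster et al., 2022].

**Fixed points and sparsification.** De Farias and Van Roy [2000] prove the existence of fixed points for a variant of approximate value iteration. Esponda and Pouzo [2021] prove the existence of equilibria for agents who fit a misspecified model by likelihood under their own policy. Section 4.3 follows the sampling argument for sparse equilibria of Lipton et al. [2003], and Lemma 2 uses replace-one stability [Bousquet and Elisseeff, 2002]. The contrast in Theorem 5 between one model and a sequence of models resembles the contrast between stationary and nonstationary equilibria of stochastic games [Daskalakis et al., 2023], although here there is only one agent.
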